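\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1.16in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\ws}{w^{\star}}
\newcommand{\as}{a^{\star}}

\title{On a Short Proof of Optimal Interpolation in Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In overparametrized linear regression, many estimators fit the training data exactly. Oravkin and Rebeschini found a closed form for the one with the smallest expected risk among those that are linear in the response. In this paper, we prove their theorem in a few lines, by one second-moment identity and one expansion of a square. The identity says that their interpolator has the same cross-covariance with the response as the oracle interpolator that knows the signal and the noise. The proof covers every finite $d\geq n$, yields uniqueness and the exact risk gap of every competitor, and does not need their support assumption on the prior. Finally, we apply the same argument to random features regression.
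\end{abstract}

\section{Introduction}

Estimators that fit noisy data exactly can still predict well. In linear regression, this is best understood for the minimum-norm interpolator \citep{bartlett,hastie}. Which interpolator is best depends on what it is allowed to know. \citet{muthukumar} determined the best one when the true parameter and the training noise are both available. \citet{oravkin} placed a prior on the parameter and considered interpolators that are linear in the response and use only the data and second-order population information. Their main theorem (Proposition 1 of their paper) gives the optimal such interpolator in closed form. They prove it by turning interpolation into a matrix equation, parametrizing its solutions and finding a stationary point of the risk.

Related problems have been studied as constrained mean-square estimation. \citet{michaeli} derive closed forms for a wide class of constrained linear filters. In small area estimation, \citet{datta} treat Bayes estimators under linear benchmarking constraints, and \citet{bell} find optimal benchmarked linear estimators by orthogonal projection. In overparametrized regression, \citet{cheng22} use Lagrangian duality to minimize the risk under a lower bound on the training error, and \citet{cheng26} bound the cost of a given training error through the distance to the posterior mean. A standard method for such problems is to find the unconstrained optimum and project it onto the constraint set. Applied here, it gives the shortest alternative argument that we know, and we compare with it in Section \ref{sec_comparison}.

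In this paper, we show that no optimization problem has to be solved along the way. The formula of \citet{oravkin} has two matrix factors. Up to scaling, the first is the cross-covariance of the oracle interpolator of \citet{muthukumar} with the response, and the second is the inverse covariance of the response. The optimal interpolator can therefore be replaced by the oracle in any expected inner product with a linear function of the response. After this replacement, the cross term in the risk of a competitor is zero sample by sample.

The theorem and the oracle belong to the works cited above. Proving optimality by a vanishing cross term is the classical orthogonality principle, familiar from the Gauss--Markov theorem (see e.g.\ \citealp{kailath}). Our contribution is the identity linking the two interpolators and the proof that it gives. Finally, we show that the same identity proves the random features formula of \citet[Proposition 4]{oravkin}.

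\section{Problem setup}

We work in the model of \citet{oravkin}. Let $d\geq n$ and
\[
y=X\ws+\xi\in\R^n,
\]
where $X$, $\ws$ and $\xi$ are independent. The rows $x_i$ of $X\in\R^{n\times d}$ are i.i.d.\ with mean zero and covariance $\Sigma$. The entries of $\xi$ are i.i.d.\ with mean zero and variance $\sigma^2>0$. The parameter $\ws$ has mean zero and covariance $\frac{r^2}{d}\Phi$, where $\Phi$ is positive semidefinite. We write $\delta=r^2/\sigma^2$ for the signal-to-noise ratio. No distribution is assumed to be Gaussian.

\begin{assumption}\label{ass}
Every proper linear subspace of $\R^d$ contains $x_i$ with probability zero.
\end{assumption}

This makes $\Sigma$ positive definite, since $v^T\Sigma v=0$ forces $x_i\in v^{\perp}$ almost surely. It also gives $\mathrm{rank}(X)=n$ almost surely, since each row almost surely avoids the span of the earlier rows, which has dimension less than $d$. From now on we fix $X$ of rank $n$. The symbol $\E$ and the words ``almost surely'' refer to $(\ws,\xi)$. Substituting $y=X\ws+\xi$ gives
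\begin{equation}\label{eqn_moments}
\E(\ws y^T)=\frac{r^2}{d}\Phi X^T,\qquad \E(\xi y^T)=\sigma^2I_n,\qquad \E(yy^T)=\sigma^2K,
\end{equation}
where $K=I_n+\frac{\delta}{d}X\Phi X^T$ is positive definite. With $\Vert v\Vert_\Sigma^2=v^T\Sigma v$, the mean squared prediction error of $w\in\R^d$ on a fresh sample is
\[
r(w)=\Vert w-\ws\Vert_\Sigma^2+\sigma^2 .
\]

\section{Interpolators}

\begin{definition}
Let $\G$ be the set of \emph{interpolators}, the estimators $w$ with $Xw=y$ almost surely. Let $\Lc$ be the set of \emph{response-linear achievable estimators}, those of the form $w=Qy$ for a matrix $Q$ that depends only on $(X,\Sigma,\Phi,\delta)$.
\end{definition}

The problem is to minimize $\E\,r(w)$ over $\G\cap\Lc$. Its solution involves the matrix
\[
M=\Sigma^{-\frac12}(X\Sigma^{-\frac12})^{\dagger}=\Sigma^{-1}X^T(X\Sigma^{-1}X^T)^{-1},
\]
where $A^\dagger=A^T(AA^T)^{-1}$ is the pseudoinverse of a matrix $A$ of full row rank. From the second expression we read off
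\begin{equation}\label{eqn_M}
XM=I_n,\qquad\text{and}\qquad h^T\Sigma M=0\quad\text{whenever } Xh=0.
\end{equation}
The oracle interpolator of \citet{muthukumar} is $w_b=\ws+M\xi$. It motivates the proof, but its optimality is never used.

\section{Main results}

\begin{proposition}[\citealp{oravkin}, Proposition 1]\label{prop_main}
The estimator
\begin{equation}\label{eqn_wO}
w_O=\bigg(\frac{\delta}{d}\Phi X^T+\Sigma^{-\frac12}(X\Sigma^{-\frac12})^{\dagger}\bigg)\bigg(I_n+\frac{\delta}{d}X\Phi X^T\bigg)^{-1}y
\end{equation}
minimizes $\E\,r(w)$ over $\G\cap\Lc$, and every minimizer equals $w_O$ almost surely. More precisely, $w_O\in\G\cap\Lc$, and every $w\in\G\cap\Lc$ satisfies
\begin{equation}\label{eqn_gap}
\E\,r(w)=\E\,r(w_O)+\E\Vert w-w_O\Vert_\Sigma^2 .
\end{equation}
\end{proposition}

The proof, in Section \ref{app_main}, uses only \eqref{eqn_moments} and \eqref{eqn_M}. The idea is that \eqref{eqn_wO} reads, factor by factor,
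\begin{equation}\label{eqn_regression}
w_O=\E(w_by^T)\,\big(\E(yy^T)\big)^{-1}y,
\end{equation}
once $\sigma^2$ is cancelled. That is, $w_O$ is the linear regression of the oracle on the response. This also tells us how to find the formula without knowing it in advance.

The original statement further assumes that $\Phi$ is positive definite and that the prior gives positive mass to every set of positive Lebesgue measure. We need neither condition, so discrete priors and priors supported on a subspace are included.

\section{Comparison of proofs}\label{sec_comparison}

\subsection{Matrix optimization}

\citet[Section A.1]{oravkin} write the bias and variance of $w=Qy$ as traces. They use the support of the prior to pass from $XQy=y$ to $XQX=X$, and parametrize the solutions of this equation by a theorem of Penrose. They then appeal to convexity, differentiate with respect to the matrix parameter and solve the stationarity equation by an ansatz. None of these steps occurs in our proof. In particular, we use the constraint only as the equation $Xw=y$ between vectors, and never compute with the matrix $Q$ of a competitor.

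\subsection{Projection of the ridge estimator}

The projection method from the introduction takes four steps in the present problem.
\begin{enumerate}
\item Introduce the ridge estimator $w_0=\frac{\delta}{d}\Phi X^TK^{-1}y$, show that its error is uncorrelated with $y$, and expand a square to get $\E\,r(w)=\E\,r(w_0)+\E\Vert w-w_0\Vert_\Sigma^2$ on $\Lc$.
\item Expand a second square to show that the interpolator nearest to $w_0$ is $w_0+M(y-Xw_0)$.
\item Check that this pointwise minimizer lies in $\Lc$, so that it also minimizes over $\G\cap\Lc$.
\item Rearrange it into \eqref{eqn_wO}, using $y-Xw_0=K^{-1}y$.
\end{enumerate}
The formulas in the second and fourth steps already appear in \citet[Section A.2]{oravkin}, where they identify the limit of preconditioned gradient descent.

This route rests on the same elementary facts \eqref{eqn_moments} and \eqref{eqn_M} as ours, so the saving is smaller than the saving over the published proof. However, it solves two auxiliary minimization problems and then has to combine the answers. Our proof has no auxiliary problem and no ridge estimator, expands one square, and uses \eqref{eqn_wO} exactly as it is written.

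\section{Random features regression}

Keep the same data and consider predictors $f_a(x)=a^Tz(x)$, where $z(x)=\varphi(\Theta x/\sqrt d)\in\R^N$. The activation $\varphi$ acts entrywise, and the first layer $\Theta$ is drawn independently of everything else and then fixed. Let $Z\in\R^{n\times N}$ have rows $z(x_i)$, so that interpolation now means $Za=y$. For a fresh input $\widetilde x$, put $\Sigma_z=\E_{\widetilde x}(z(\widetilde x)z(\widetilde x)^T)$ and $\Sigma_{zx}=\E_{\widetilde x}(z(\widetilde x)\widetilde x^T)$. For the formula below to be defined, we assume that $\Sigma_z$ is finite and invertible and that $\mathrm{rank}(Z)=n$. Set
\[
M_z=\Sigma_z^{-1}Z^T(Z\Sigma_z^{-1}Z^T)^{-1},\qquad C=\frac{\delta}{d}\Sigma_z^{-1}\Sigma_{zx}\Phi X^T,
\]
and write $r(f_a)$ for the mean squared prediction error of $f_a$ on a fresh sample.

\begin{proposition}[\citealp{oravkin}, Proposition 4]\label{prop_rf}
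Among the estimators $a$ that are linear in $y$ and satisfy $Za=y$ almost surely, the almost surely unique minimizer of $\E\,r(f_a)$ is
\[
a_O=\big(C+M_z(K-ZC)\big)K^{-1}y .
\]
\end{proposition}

Their expression is recovered by moving a factor $\delta/d$ from the first bracket to $K^{-1}$. As in \eqref{eqn_regression}, the first bracket is, up to scaling, the cross-covariance of an oracle interpolator with $y$ (see Section \ref{app_rf}).

\section{Conclusion}

The optimal response-linear interpolator is the linear regression of the oracle interpolator on the response. This explains both factors of its closed form and reduces its optimality to a single cross term, for linear models and for random features alike. The prior and the noise enter only through their second moments.

\appendix
\section{Supplementary Material}

\subsection{Proof of Proposition \ref{prop_main}}\label{app_main}

Recall that $w_O=\big(\frac{\delta}{d}\Phi X^T+M\big)K^{-1}y$.

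\begin{proof}
Since $XM=I_n$, we have $Xw_O=KK^{-1}y=y$, so $w_O\in\G\cap\Lc$. By \eqref{eqn_moments},
\begin{equation}\label{eqn_key}
\E(w_Oy^T)=\frac{r^2}{d}\Phi X^T+\sigma^2M=\E\big((\ws+M\xi)y^T\big).
\end{equation}
Let $w\in\G\cap\Lc$ and $h=w-w_O$. The entries of $\Sigma h$ are fixed linear combinations of the entries of $y$, so \eqref{eqn_key} gives
\[
\E\big(h^T\Sigma(w_O-\ws)\big)=\E\big(h^T\Sigma M\xi\big)=0,
\]
where the last equality holds by \eqref{eqn_M}, because $Xh=0$ almost surely. Expanding the square in $\E\,r(w)=\E\Vert h+(w_O-\ws)\Vert_\Sigma^2+\sigma^2$ now gives \eqref{eqn_gap}. As $\Sigma$ is positive definite, the last term of \eqref{eqn_gap} is positive unless $w=w_O$ almost surely.
\end{proof}

\subsection{Proof of Proposition \ref{prop_rf}}\label{app_rf}

The role of $\ws$ is now played by $\as=\Sigma_z^{-1}\Sigma_{zx}\ws$, and that of $\xi$ by $y-Z\as$.

\begin{proof}
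The risk is
\[
r(f_a)=a^T\Sigma_za-2a^T\Sigma_{zx}\ws+\Vert\ws\Vert_\Sigma^2+\sigma^2=\Vert a-\as\Vert_{\Sigma_z}^2+r(f_{\as}).
\]
Since $ZM_z=I_n$, we have $Za_O=y$. By \eqref{eqn_moments}, $\E(\as y^T)=\sigma^2C$ and
\[
\E(a_Oy^T)=\sigma^2\big(C+M_z(K-ZC)\big)=\E\Big(\big(\as+M_z(y-Z\as)\big)y^T\Big).
\]
For any competitor $a$, the difference $h=a-a_O$ is linear in $y$. Almost surely $Zh=0$, and hence $h^T\Sigma_zM_z=0$. Therefore
\[
\E\big(h^T\Sigma_z(a_O-\as)\big)=\E\big(h^T\Sigma_zM_z(y-Z\as)\big)=0 .
\]
Expanding the square gives $\E\,r(f_a)=\E\,r(f_{a_O})+\E\Vert h\Vert_{\Sigma_z}^2$, and the last term is positive unless $a=a_O$ almost surely.
\end{proof}

\end{document}
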